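\documentclass[aps,pre]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{dsfont}
\newcommand{\id}{\mathds{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Spectral redemption from a second moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Krzakala et al.\ predicted that, in a sparse stochastic block model of average degree $c$, the
non-backtracking matrix $B$ has all its eigenvalues in a disk of radius $\sqrt c+o(1)$, apart from a
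few real ones whose eigenvectors reveal the communities. Bordenave, Lelarge and Massouli\'e proved
this by the method of high traces. We give a short proof that counts no long walks. Written in
anticommuting variables, the second moment of $\det(\id-zB)$ involves only a fixed number of
normalized sums over the vertices, and these have Gaussian moment bounds. It follows that the
determinant is bounded in probability for $|z|<1/\sqrt c$. Short cycles then determine the
eigenvalues, and neighborhoods of fixed radius determine the eigenvectors. For two groups we also
prove that the original rule, which labels each vertex by a sign, works down to the detectability
threshold.
\end{abstract}

\maketitle

In a network of bounded average degree, the top eigenvectors of the adjacency matrix sit on a few
vertices of high degree and say little about communities. Krzakala, Moore, Mossel, Neeman, Sly,
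Zdeborov\'a and Zhang~\cite{redemption} proposed using the non-backtracking matrix $B$ instead. For the
stochastic block model they argued that the bulk of its spectrum has radius $\sqrt c$, where $c$ is
the average degree, and that the eigenvectors outside the bulk detect communities down to the
threshold of~\cite{decelle,mns1}.

Their arguments were heuristic. Other algorithms were shown to reach the threshold
in~\cite{massoulie,mns2}, and the claims about $B$ were proved by Bordenave, Lelarge and
Massouli\'e~\cite{blm}. That proof expands $B^\ell$, for $\ell$ of order $\log n$, into centered matrices
of tangle-free paths. It bounds several families of such matrices by high traces, couples
neighborhoods of logarithmic radius to branching processes, and ends with a perturbation theorem for
non-normal matrices. Later extensions~\cite{sm,bcn} keep this plan, and current work still takes the
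result from there~\cite{dm}. For regular graphs the polynomial method offers a shorter
route~\cite{cgtv}, but we know of no version of it for this theorem.

Here we study the polynomial $\det(\id-zB)$. The strategy of proving that such a polynomial is tight,
and identifying its limit from traces of fixed order, comes from Bordenave, Chafa\"i and
Garc\'ia-Zelada~\cite{bcg}. It was applied to sparse directed graphs by Coste~\cite{coste} and by Coste,
Lambert and Zhu~\cite{clz}. The work closest to ours is that of Mohanty and Rajaraman~\cite{mr}, who
bound the second moment of a centered non-backtracking determinant by counting subgraphs. They obtain
the radius of the bulk up to a constant factor, with constant probability.

We obtain the exact radius, the outlying eigenvalues and their eigenvectors, by means of three
observations. The first $\epsilon n$ coefficients of the determinant obey a sharp second moment bound,
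which needs neither centering nor the removal of tangles. The other coefficients need only a crude
bound $\e^{o(n)}$ on the determinant. Finally, both bounds apply to the adjugate matrix, which
controls the eigenvectors. About random graphs we assume only two classical facts, concerning balls
of fixed radius and cycles of fixed length.

\section{Sparse Block Models and Their Local Structure}

The graph $G$ has $n$ vertices with labels $\sigma_v\in\{1,\dots,q\}$. The group $V_a$ of vertices with
label $a$ has size $N_a$, where $N_a/n\to n_a>0$. (Independent random labels are covered by
conditioning on them.) Each pair $\{u,v\}$ is independently an edge with probability
$c_{\sigma_u\sigma_v}/n$, for a fixed symmetric nonnegative matrix $(c_{ab})$. Let $m$ be the number of
edges, $A$ the adjacency matrix, and $D$ the diagonal matrix of the degrees $d_v$.

Put $M_{ab}=c_{ab}n_b$. As in~\cite{redemption,blm}, all groups have the same average degree,
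$\sum_bM_{ab}=c>1$. The matrix $M$ has spectral radius $c$ and is self-adjoint for the inner product
\[
(\phi,\phi')=\sum_a n_a\overline{\phi_a}\,\phi'_a\,,\qquad |\phi|^2=(\phi,\phi)\,.
\]
We write $E_\mu$ for its eigenspaces. The basic example has two groups $\sigma=\pm1$ with
$n_\pm=1/2$, and $c_{ab}$ equal to $\cin$ within groups and $\cout>0$ between them. The eigenvalues of
$M$ are then $c=(\cin+\cout)/2$ and $\mu=(\cin-\cout)/2$, and the detectable regime is $\mu^2>c$, or
\begin{equation}
\label{eq:threshold}
|\cin-\cout|>2\sqrt c\,.
\end{equation}
If a labeling is correct on a fraction $p$ of the vertices, after the best permutation of the labels,
its \emph{overlap} is $(p-1/q)/(1-1/q)$.

We write w.h.p.\ for ``with probability tending to one,'' and $X_n=O_P(a_n)$ if $X_n/a_n$ is tight.
Limits of random quantities are in probability unless stated otherwise. Constants $C$ do not depend
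on $n$, which is always large.

Let $T$ be the random tree whose root $o$ has label $a$ with probability $n_a$, and in which a vertex
of label $a$ has independent Poisson$(M_{ab})$ numbers of children of each label $b$. Let $T_j$ be its
$j$th generation. It contains $c^jn_b$ vertices of label $b$ on average. The two classical facts are
these.

\emph{Balls.} Suppose $f(G,v)$ depends only on the labeled ball of a fixed radius around $v$, and is
bounded by a polynomial in the size of that ball. Then
\begin{equation}
\label{eq:local}
\frac1n\sum_v f(G,v)\to\Exp f(T,o)\,.
\end{equation}
For bounded $f$ this is local convergence~\cite[Ch.~3]{hofstad}. The general case follows by
truncation: the size of the ball is dominated by that in a branching process with offspring
$\mathrm{Bin}(n,\max c_{ab}/n)$, so each of its moments is bounded.

\emph{Cycles.} For fixed $k$, the numbers $X_3,\dots,X_k$ of cycles of lengths $3,\dots,k$ converge
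jointly in law to independent Poisson variables $P_j$ with means $\tr M^j/(2j)$~\cite[Sec.~17]{bjr}.

\section{The Non-Backtracking Spectrum}

The matrix $B$ is indexed by the $2m$ directed edges, and acts by
\[
(Bx)_{u\to v}=\sum_{w\sim v,\ w\ne u}x_{v\to w}\,.
\]
For $\phi\in\mathbb C^q$ let $(\chi_\phi)_{u\to v}=\phi_{\sigma_v}$. For $\phi\in E_\mu$, the approximate
eigenvector proposed in~\cite{redemption} is
\[
g^{(\ell)}_\phi=\mu^{-\ell}B^\ell\chi_\phi\,.
\]
Given a vector $\xi$ on the directed edges, the spectral algorithm labels the vertices using the sums
$h_v=\sum_{u\sim v}\xi_{u\to v}$.

\begin{theorem}
Let $\mu_1=c,\mu_2,\dots,\mu_{q_0}$ be the eigenvalues of $M$ with $\mu_i^2>c$, listed with multiplicity.

(a) The eigenvalues of $B$, with algebraic multiplicity, can be numbered so that $\lambda_i\to\mu_i$
for $i\le q_0$ and, for every $\epsilon>0$, w.h.p.\ $|\lambda_i|\le\sqrt c+\epsilon$ for all $i>q_0$.

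(b) Let $\mu$ be one of the $\mu_i$, and let $\cV_\mu$ be the invariant subspace of $B$ belonging to the
$\lambda_i$ with $\mu_i=\mu$. W.h.p.\ these $\lambda_i$ are real, $\cV_\mu$ is spanned by eigenvectors, and
the spectral projection $\xi_\phi$ of $\chi_\phi$ onto $\cV_\mu$ defines a bijection
$\phi\mapsto\xi_\phi$ from $E_\mu$ to $\cV_\mu$. For $\phi\in E_\mu$ and $\epsilon>0$,
\begin{equation}
\label{eq:aligned}
\lim_{\ell\to\infty}\limsup_{n\to\infty}
\Pr\big[\,\|\xi_\phi-g^{(\ell)}_\phi\|>\epsilon\sqrt n\,\big]=0\,.
\end{equation}
If also $\phi'\in E_{\mu'}$ with $\mu'^2>c$, then
\begin{equation}
\label{eq:gram}
\frac1n\,\xi_\phi^*\,\xi_{\phi'}\to\frac{c\,(\phi,\phi')}{1-c/\mu^2}\,.
\end{equation}
In particular, the spaces $\cV_\mu$ are asymptotically orthogonal.

(c) Suppose that $\mu\ne c$, and let $\xi\in\cV_\mu$ be real with $\|\xi\|^2=n$. There are constants
$L,\delta>0$, depending only on the model, with the following property. Let
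$U=\{v:h_v>\tau_v\}$, where the $\tau_v$ are independent and uniform on $[-L,L]$. Then w.h.p.\ there are
groups $a,b$ with
\[
\frac{|U\cap V_a|}{N_a}-\frac{|U\cap V_b|}{N_b}\ge\delta\,.
\]
For groups of equal size, the partition into $U$ and its complement therefore has overlap at least
$\delta/(q-1)-o(1)$.

(d) In the two-group example, assume~\eqref{eq:threshold} and let $\xi$ be a real eigenvector for
$\lambda_2$. Label each $v$ by the sign of $h_v$, tossing a fair coin if $h_v=0$. Then the overlap
converges to a positive constant.
\end{theorem}

Parts (a)--(c) correspond to Theorems 3--5 of~\cite{blm}. We do not need $M$ to be primitive, $\mu$ to
be simple, or $N_a/n$ to converge at any given rate. We describe the eigenvectors by the vectors
$g^{(\ell)}_\phi$ of~\cite{redemption}, whereas~\cite{blm} uses an auxiliary vector of logarithmic depth.
Part (d) is the rule stated in~\cite{redemption}; Theorem 5 of~\cite{blm} has an unspecified threshold
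in place of zero.

The theorem rests on one estimate for the polynomials
\[
F(z)=\det(\id-zB)\,,\qquad x(z)=\adj(\id-zB)\,\chi_\phi=F(z)\,(\id-zB)^{-1}\chi_\phi\,.
\]

\begin{proposition}
For every $r<1/\sqrt c$ and every fixed $\phi\in\mathbb C^q$,
\[
\sup_{|z|\le r}|F(z)|=O_P(1)\,,\qquad \sup_{|z|\le r}\|x(z)\|=O_P(\sqrt n)\,.
\]
\end{proposition}

We prove this in the next three sections, where by linearity we take $\phi$ real. We then deduce the
theorem.

\section{The Determinant in Anticommuting Variables}

We first pass from edges to vertices. Put $\hat\phi_v=\phi_{\sigma_v}$ and
\[
y_v(z)=F(z)\,\hat\phi_v+z\sum_{w\sim v}x_{v\to w}(z)\,.
\]
The equation $(\id-zB)x=F\chi_\phi$ reads $x_{u\to v}+zx_{v\to u}=y_v$. Solving for $x$ and
substituting into the definition of $y$ gives
\begin{equation}
\label{eq:xy}
x_{u\to v}=\frac{y_v-zy_u}{1-z^2}\,,\qquad (\id+Y)\,y=F\hat\phi\,,\qquad\text{where}\quad
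Y=\frac{z^2D-zA}{1-z^2}\,.
\end{equation}
The Ihara--Bass formula~\cite{bass}, valid for every finite graph, states that
$F=(1-z^2)^m\det(\id+Y)$. Hence $y=(1-z^2)^m\adj(\id+Y)\,\hat\phi$.

Now take the exterior algebra with two generators $\bar\psi_v,\psi_v$ for each vertex. All generators
anticommute and square to zero, so even elements commute with everything. Write
$\nu_v=\bar\psi_v\psi_v$. Define a linear functional $\langle\cdot\rangle$ by
\[
\Big\langle\prod_{v\in U}\nu_v\Big\rangle=1\quad\text{for every set $U$ of vertices,}
\]
and let it vanish on any monomial that contains just one generator of some pair $\bar\psi_v,\psi_v$. It
behaves like an expectation over independent sites:
$\langle\alpha\beta\rangle=\langle\alpha\rangle\langle\beta\rangle$ whenever $\alpha$ and $\beta$ involve
disjoint sets of pairs.

For any $n\times n$ matrix $Y$, the exponential of $\bar\psi Y\psi=\sum_{u,v}Y_{uv}\bar\psi_u\psi_v$ equals
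$\prod_u(1+\bar\psi_u(Y\psi)_u)$. Its coefficient of $\prod_{v\in U}\nu_v$ is the principal minor of $Y$
on $U$. Summing over $U$, and then differentiating in $Y_{vu}$, we get
\[
\langle\e^{\bar\psi Y\psi}\rangle=\det(\id+Y)\,,\qquad
\langle\bar\psi_v\psi_u\,\e^{\bar\psi Y\psi}\rangle=\adj(\id+Y)_{uv}\,.
\]
The matrix $Y$ of~\eqref{eq:xy} is a sum over the edges of $2\times2$ blocks, each with determinant
$-z^2/(1-z^2)$. So $(1-z^2)^m\e^{\bar\psi Y\psi}$ is the product over the edges $\{u,v\}$ of
\begin{align}
K_{uv}&=1-z^2+z^2(\nu_u+\nu_v)-z(\bar\psi_u\psi_v+\bar\psi_v\psi_u)-z^2\nu_u\nu_v\nonumber\\
&=1-z\,\bar\psi_u\psi_v+z\,\psi_u\bar\psi_v-z^2s_us_v\,,\qquad\text{where } s_v=1-\nu_v\,.
\label{eq:K}
\end{align}
We conclude that
\begin{equation}
\label{eq:Fy}
F(z)=\Big\langle\prod_{\text{edges}}K\Big\rangle\,,\qquad
y_u(z)=\sum_v\hat\phi_v\Big\langle\bar\psi_v\psi_u\prod_{\text{edges}}K\Big\rangle\,.
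\end{equation}
The merit of the form~\eqref{eq:K} is that $\bar\psi$, $\psi$ and $s$ all have average zero. Among the
products of two of them at one site, the only nonzero averages are
\begin{equation}
\label{eq:onesite}
\langle\bar\psi\psi\rangle=1\,,\qquad\langle\psi\bar\psi\rangle=-1\,,\qquad\langle s^2\rangle=-1\,.
\end{equation}
Expansions of this kind are known from the loop calculus for determinants~\cite{cc}. Averaging over
sparse graphs in anticommuting variables is also an established technique~\cite{mf,afanasiev}.

\section{A Second Moment for the Low-Order Coefficients}

Write $F(z)=\sum_jF^{(j)}z^j$ and $y(z)=\sum_jy^{(j)}z^j$. The coefficients are real.

\begin{lemma}
\label{lem:low}
For every $r<1/\sqrt c$ there are $\epsilon,C>0$ such that
\[
\sum_{j\le\epsilon n}r^{2j}\,\Exp\Big[|F^{(j)}|^2+\frac1n\|y^{(j)}\|^2\Big]\le C\,.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Poisson edges.} Let $p_{ab}=c_{ab}/(n-c_{ab})$. Consider the multigraph with
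Poisson$(p_{\sigma_u\sigma_v})$ edges between each pair $u\ne v$ and Poisson$(p_{\sigma_v\sigma_v}/2)$ loops at
each $v$, all independent. Since $\e^{-p}(1+p)\ge\e^{-p^2/2}$, it is simple with probability bounded
away from zero. Conditioned on being simple, it has exactly the law of $G$. Define $F$ and $y$ for
multigraphs by~\eqref{eq:K} and~\eqref{eq:Fy}, with a factor $K_{vv}$ for each loop. The quantity to
be bounded is nonnegative, so it suffices to bound its expectation for the multigraph. For the rest
of this proof $\Exp$ refers to that model.

\emph{Step 2: two copies.} Add generators $\bar\psi'_v,\psi'_v$, and define $\langle\cdot\rangle$ in the
same way on all $2n$ pairs. Let $K'_{uv}$ be~\eqref{eq:K} in the primed generators, with a variable
$w$ in place of $z$. Let $\mathcal A$ consist of the $15$ products other than $1$ of an element of
$\{1,\bar\psi,\psi,s\}$ with an element of $\{1,\bar\psi',\psi',s'\}$. Eight of them are odd and seven
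are even. For $\alpha\in\mathcal A$, obtain $\alpha^\dagger$ by interchanging the symbols
$\bar\psi\leftrightarrow\psi$ and $\bar\psi'\leftrightarrow\psi'$, leaving $s$ and $s'$ alone.
By~\eqref{eq:onesite}, at one site
\begin{equation}
\label{eq:orth}
\langle\alpha\rangle=0\,,\qquad
|\langle\alpha\beta\rangle|=\begin{cases}1&\text{if }\beta=\alpha^\dagger\\0&\text{otherwise}\end{cases}
\qquad(\alpha,\beta\in\mathcal A)\,.
\end{equation}
Multiplying out gives, also for $u=v$,
\[
K_{uv}K'_{uv}=1+\sum_{\alpha\in\mathcal A}\kappa_\alpha\,\alpha_u\alpha^\dagger_v\,,
\]
where each $\kappa_\alpha$ is, up to sign, a monomial in $z,w$. For even $\alpha$ this monomial is $z^2$,
$w^2$, $zw$ or $z^2w^2$, and so has degree at least two.

If $N$ is Poisson with mean $p$, then $\Exp K^N=\e^{p(K-1)}$ for any element $K$ of the algebra. The
factors $K_{uv}K'_{uv}$ commute and are symmetric in $u,v$. Therefore
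$\Exp\prod_{\text{edges}}KK'=\e^{\cQ}$, where
\[
\cQ=\frac12\sum_{u,v}p_{\sigma_u\sigma_v}(K_{uv}K'_{uv}-1)
=\frac12\sum_{\alpha}\kappa_\alpha\sum_{a,b}Q_{ab}\,S_{a\alpha}S_{b\alpha^\dagger}\,,\qquad
S_{a\alpha}=\frac1{\sqrt{N_a}}\sum_{v\in V_a}\alpha_v\,.
\]
Here $Q_{ab}=\sqrt{N_aN_b}\,p_{ab}$ tends to a symmetric matrix similar to $M$, so $\|Q\|\to c$.
From~\eqref{eq:Fy},
\begin{equation}
\label{eq:second}
\Exp\,F(z)F(w)=\langle\e^{\cQ}\rangle\,,\qquad
\frac1n\,\Exp\,y(z)^Ty(w)=\sqrt n\,\langle\mathcal P\e^{\cQ}\rangle\,,
\end{equation}
where
\[
\mathcal P=-n^{-3/2}\Big(\sum_v\hat\phi_v\bar\psi_v\Big)\Big(\sum_v\hat\phi_v\bar\psi'_v\Big)
\Big(\sum_u\psi_u\psi'_u\Big)
\]
is a homogeneous cubic in the $S_{a\alpha}$ with bounded coefficients. The expectations in the lemma
are the coefficients of $z^jw^j$ in~\eqref{eq:second}.

\emph{Step 3: Gaussian moment bounds.} Order the $15q$ indices $i=(a,\alpha)$. For a multi-index
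$\bk=(k_i)$ write $S^{\bk}=\prod_iS_i^{k_i}$, $k=\sum_ik_i$, and
\[
\gamma(\bk)=\prod_i(k_i/\e)^{k_i/2}\qquad(0^0=1)\,.
\]
We claim that for every $\delta>0$ there are $\epsilon_0,C>0$ such that, whenever $k\le\epsilon_0n$,
\begin{equation}
\label{eq:moments}
|\langle S^{\bk}\rangle|\le C\,\e^{\delta k}\,\gamma(\bk)\times
\begin{cases}1&\text{if $k$ is even}\\ n^{-1/2}&\text{if $k$ is odd.}\end{cases}
\end{equation}
To see this, introduce the one-site series in $15$ commuting variables $\omega=(\omega_\alpha)$,
\[
\Phi(\omega)=\sum_{\bj\in\mathbb N^{\mathcal A}}\Big|\Big\langle\prod_\alpha\alpha^{j_\alpha}\Big\rangle\Big|\,
\prod_\alpha\frac{\omega_\alpha^{j_\alpha}}{j_\alpha!}\,.
\]
It converges everywhere, since each $\alpha$ is a signed sum of at most four monomials.
By~\eqref{eq:orth} it begins $1+\frac12\sum_\alpha\omega_\alpha\omega_{\alpha^\dagger}$. So for $\omega\ge0$ with
$\|\omega\|\le1$ we have $1\le\Phi(\omega)\le\exp(\|\omega\|^2/2+C\|\omega\|^3)$, and the terms of odd degree
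sum to at most $C\|\omega\|^3$.

Expand $S^{\bk}$ by assigning each factor to a vertex. There are $\prod_ik_i!/\prod_{v,\alpha}j_{v\alpha}!$
assignments in which each $v$ receives $j_{v\alpha}$ copies of $\alpha$. Sorting the factors by vertex
changes only the sign, and the average then factorizes. Thus $|\langle S^{\bk}\rangle|/\prod_ik_i!$ is at
most the coefficient of $t^{\bk}$ in
\[
\prod_v\Phi(\omega_v)\,,\qquad\text{where }(\omega_v)_\alpha=t_{a\alpha}/\sqrt{N_a}\ \text{ for } v\in V_a\,.
\]
This series has nonnegative coefficients, so we may bound one term by the whole sum at
$t_i=\sqrt{k_i}$. There $\sum_v\|\omega_v\|^2=k$, and $\|\omega_v\|\le C\sqrt{k/n}\le1$ if $\epsilon_0$ is small.
Hence $\zeta:=\sum_v\|\omega_v\|^3\le Ck^{3/2}n^{-1/2}\le C\sqrt{\epsilon_0}\,k$, and
\[
|\langle S^{\bk}\rangle|\le\frac{\prod_ik_i!}{t^{\bk}}\,\e^{k/2+C\zeta}
=\frac{\prod_ik_i!}{\gamma(\bk)}\,\e^{C\zeta}\le C(1+k)^{15q}\,\gamma(\bk)\,\e^{C\zeta}
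\]
by Stirling's formula. If $k$ is odd, at least one factor $\Phi(\omega_v)$ must supply a term of odd
degree. Summing over the choice of $v$ multiplies the bound by $C\zeta\le Ck^{3/2}n^{-1/2}$. Taking
$\epsilon_0$ small proves~\eqref{eq:moments}.

\emph{Step 4: summation.} Split $\cQ=\cQ_{\rm odd}+\cQ_{\rm even}$ by the parity of $\alpha$. The two parts
commute. The $8q$ odd sums $S_{a\alpha}$ anticommute and square to zero, so $\cQ_{\rm odd}^{4q+1}=0$. Hence
$\e^{\cQ_{\rm odd}}$ and $\mathcal P\e^{\cQ_{\rm odd}}$ are polynomials in $z$, $w$ and the $S_i$, with bounded
degree and bounded coefficients. Every term of the first has even degree in the $S_i$, and every term
of the second has odd degree.

Treating the even $S_i$ as commuting variables, expand
$\e^{\cQ_{\rm even}}=\sum_{\bk}b_{\bk}(z,w)S^{\bk}$. Only even $k$ occur, and every term of $b_{\bk}$ has
degree at least $k$ in $(z,w)$. Let $\beta_{\bk}$ be the sum of the absolute values of these terms at
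$z=w=r$. Fix $\theta$ with $r\sqrt c<\theta<1$. Since $r<1$, for all $t\ge0$
\[
\beta_{\bk}\,t^{\bk}\le\exp\Big(\frac{r^2}2\sum_{\alpha\text{ even}}\sum_{a,b}Q_{ab}\,t_{a\alpha}t_{b\alpha^\dagger}\Big)
\le\e^{\theta^2\|t\|^2/2}\,.
\]
The choice $t_i=\sqrt{k_i}/\theta$ gives
\begin{equation}
\label{eq:beta}
\beta_{\bk}\le\theta^k/\gamma(\bk)\,.
\end{equation}

Choose $\delta$ with $\theta\e^\delta<1$, and put $\epsilon=\epsilon_0/3$. Only $k\le2\epsilon n$ can contribute to
$z^jw^j$ with $j\le\epsilon n$. The polynomial prefactor replaces $S^{\bk}$ by a bounded number of terms
$S^{\bk+\bk'}$ with $\bk'$ bounded, to which~\eqref{eq:moments} applies. Raising $k_i$ by one multiplies
$\gamma$ by at most $\sqrt{k_i+1}$, so $\gamma(\bk+\bk')\le C(1+k)^C\gamma(\bk)$. In the second expression
of~\eqref{eq:second} the total degree is odd, so the gain $n^{-1/2}$ in~\eqref{eq:moments} cancels the
factor $\sqrt n$. When we multiply~\eqref{eq:moments} by~\eqref{eq:beta} the factors $\gamma(\bk)$ cancel,
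and the sum in the lemma is at most
\[
C\sum_{\bk\in\mathbb N^{7q}}(1+k)^C(\theta\e^\delta)^k<\infty\,.\qedhere
\]
\end{proof}

\section{The High-Order Coefficients}

Krzakala et al.\ used the Frobenius norm of $B^\ell$, for fixed $\ell$, to argue that all but $o(n)$
eigenvalues lie in the bulk. Combined with the usual estimate for regularized
determinants~\cite{simon}, the same idea gives the crude bound that we need.

\begin{lemma}
\label{lem:high}
For every $0<r<1/\sqrt c$ and $\eta>0$, w.h.p.\ $|F(z)|$ and $\|y(z)\|$ are at most $\e^{\eta n}$ on the
whole circle $|z|=r$.
\end{lemma}

\begin{proof}
Fix $\theta$ with $r\sqrt c<\theta<1$. For every complex $u$ and integer $\ell\ge1$,
\[
\log|1-u|+\mathrm{Re}\sum_{j=1}^{2\ell-1}\frac{u^j}j\le
\frac{\theta^{2\ell}}{1-\theta}+2\ell\,\Big(\frac{|u|}\theta\Big)^{2\ell}.
\]
For $|u|\le\theta$ this follows from the Taylor series of the logarithm. For $|u|>\theta$, each of the
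$2\ell$ terms on the left is at most $(|u|/\theta)^{2\ell}$. Sum this over $u=z\lambda$, where $\lambda$ runs
through the eigenvalues of any $2m\times2m$ matrix $\tilde B$. Schur's inequality
$\sum|\lambda|^{2\ell}\le\|\tilde B^\ell\|_{\rm F}^2$ gives
\begin{equation}
\label{eq:crude}
\log|\det(\id-z\tilde B)|\le\sum_{j=1}^{2\ell-1}|\tr\tilde B^j|+\frac{2m\,\theta^{2\ell}}{1-\theta}
+2\ell\,(r/\theta)^{2\ell}\,\|\tilde B^\ell\|_{\rm F}^2\,.
\end{equation}

Take $\tilde B=B$. A closed walk counted by $\tr B^k$ covers either a cycle or a connected subgraph with
more edges than vertices. For fixed $k$ the expected number of the latter subgraphs is $O(1/n)$. So
w.h.p.
\begin{equation}
\label{eq:traces}
\tr B^k=\sum_{j\mid k,\ j\ge3}2jX_j\,,
\end{equation}
which is $O_P(1)$. By~\eqref{eq:local}, $2m/n\to c$ and
$\|B^\ell\|_{\rm F}^2/n\to\Exp|T_{\ell+1}|=c^{\ell+1}$. Since $cr^2<\theta^2<1$, we can fix $\ell$ so large that
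the right side of~\eqref{eq:crude} is w.h.p.\ at most $\eta n/2$. This bounds $F$.

Now obtain $\tilde B$ by adding $\e^{-\sqrt n}$ to one entry of $B$. The right side of~\eqref{eq:crude}
changes by at most $n^{O(\ell)}\e^{-\sqrt n}=o(1)$, whichever entry we choose. The determinant changes by
$-z\e^{-\sqrt n}$ times the corresponding cofactor of $\id-zB$. So on the same event all cofactors have
modulus at most $\e^{\eta n/2+o(n)}$. This bounds $x$, and hence $y$.
\end{proof}

\begin{proof}[Proof of the Proposition]
Choose $r<r'<1/\sqrt c$ and apply both lemmas at radius $r'$, with $\eta<\epsilon\log(r'/r)$. Consider
\[
\sum_jr^j\big(|F^{(j)}|+n^{-1/2}\|y^{(j)}\|\big)\,.
\]
The terms with $j\le\epsilon n$ contribute $O_P(1)$, by Lemma~\ref{lem:low} and Cauchy--Schwarz. By
Lemma~\ref{lem:high} and Cauchy's estimate, the others contribute w.h.p.\ at most
$2\e^{\eta n}\sum_{j>\epsilon n}(r/r')^j=o(1)$. Thus $\sup|F|=O_P(1)$ and $\sup\|y\|=O_P(\sqrt n)$ on
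$|z|\le r$.

It remains to return to the edges. By~\eqref{eq:xy}, $\|x\|^2\le C\,y^*Dy$ and
\[
z\,y^*Dy-y^*Ay=(z^{-1}-z)\,\big(F\,y^*\hat\phi-\|y\|^2\big)\,.
\]
Taking imaginary parts removes $y^*Ay$, and shows that $|\mathrm{Im}\,z|\,\|x(z)\|^2=O_P(n)$ uniformly on
$|z|=r$. Since $|\mathrm{Im}\,z|^{-1/2}$ is integrable on this circle, Cauchy's formula gives
$\sup\|x\|=O_P(\sqrt n)$ on every smaller disk. As $r<1/\sqrt c$ was arbitrary, we are done.
\end{proof}

\section{Short Cycles and the Eigenvalues}

We now prove part (a), following the scheme of~\cite{bcg,coste}. Let $\mathbb D$ be the open disk
$|z|<1/\sqrt c$. By the Proposition and Montel's theorem, the laws of $F$ are tight in the space of
holomorphic functions on $\mathbb D$, with locally uniform convergence.

Near zero, $F(z)=\exp(-\sum_k\tr B^k\,z^k/k)$, so each Taylor coefficient is a fixed polynomial in
finitely many traces. By~\eqref{eq:traces} and the Poisson limit for cycles, the coefficients converge
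jointly in law to those of
\[
F_\infty(z)=\det(\id-zM)\,\exp\Big(-\sum_{k\ge1}\frac{t_k}k\,z^k\Big)\,,\qquad
t_k=\sum_{j\mid k,\ j\ge3}2jP_j-\tr M^k\,.
\]
For $k\ge3$ the variable $2kP_k-\tr M^k$ has mean zero and variance $2k\tr M^k\le2kqc^k$. All other
divisors of $k$ are at most $k/2$. Therefore
\[
\Exp|t_k|\le\sqrt{2kq}\,c^{k/2}+q\sum_{j\le k/2}c^j\le C\sqrt k\,c^{k/2}\,,
\]
and the series in the exponent converges on $\mathbb D$ almost surely. A holomorphic function is
determined by its coefficients, so $F\to F_\infty$ in law.

The exponential never vanishes. Thus the zeros of $F_\infty$ in $\mathbb D$ are exactly
$1/\mu_1,\dots,1/\mu_{q_0}$, with multiplicity. The zeros of $F$ are the reciprocals of the nonzero
eigenvalues of $B$. Part (a) now follows from Skorokhod's representation and Hurwitz's theorem. We
also see that, for each compact set $\mathcal K\subset\mathbb D$ avoiding the points $1/\mu_i$,
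\begin{equation}
\label{eq:lower}
\sup_{\mathcal K}1/|F|=O_P(1)\,.
\end{equation}

\section{Reconstruction on the Tree and the Eigenvectors}

For part (b) we start with the martingale of Kesten and Stigum~\cite{ks}. Let $\phi\in E_\mu$ with
$\mu^2>c$. On the tree put
\[
\Sigma_j=\sum_{u\in T_j}\phi_{\sigma_u}\,,\qquad I_0=\Sigma_0\,,\qquad I_j=\Sigma_j-\mu\Sigma_{j-1}\,.
\]
Primes denote the same objects for $\phi'\in E_{\mu'}$. For $j\ge1$, given the earlier generations, the
numbers of vertices of each label in $T_j$ are independent and Poisson. So $I_j$ has conditional mean
zero, and since a Poisson variance equals its mean,
\[
\Exp\,\overline{I_j}I'_k=\delta_{jk}\sum_bc^jn_b\,\overline{\phi_b}\,\phi'_b=\delta_{jk}\,c^j(\phi,\phi')\,.
\]
Thus $Z_\ell=\mu^{-\ell}\Sigma_\ell=\sum_{j\le\ell}\mu^{-j}I_j$ is a martingale. It converges almost surely and
in $L^2$ to a limit $Z$.

On the graph put $\Delta_0=\chi_\phi$ and $\Delta_j=B^j\chi_\phi-\mu B^{j-1}\chi_\phi$. Then
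\[
(1-\mu z)(\id-zB)^{-1}\chi_\phi=\sum_{j\ge0}z^j\Delta_j
\]
near zero. Let $\Psi_\ell(z)$ be the sum of the terms with $j\le\ell$. By telescoping,
$\Psi_\ell(1/\mu)=g^{(\ell)}_\phi$. Group the directed edges by their initial vertex and
apply~\eqref{eq:local}. The root has on average $cn_b$ children of label $b$, each starting a tree of
the same kind, so
\begin{equation}
\label{eq:Delta}
\frac1n\,\Delta_j^*\Delta'_k\to c\,\Exp\,\overline{I_j}I'_k=\delta_{jk}\,c^{j+1}(\phi,\phi')\,.
\end{equation}

Let $\Gamma$ bound a small closed disk centered at $\mu$, which lies in $|\lambda|>\sqrt c$ and contains no
other eigenvalue of $M$. By (a), w.h.p.
\[
\xi_\phi=\frac1{2\pi i}\oint_\Gamma(\lambda-B)^{-1}\chi_\phi\,d\lambda\,.
\]
Choose $r<1/\sqrt c$ and $\theta<1$ with $|1/\lambda|\le\theta r$ on $\Gamma$. The polynomial
\[
R_\ell(z)=(1-\mu z)\,x(z)-F(z)\Psi_\ell(z)
\]
vanishes at zero to order greater than $\ell$. By~\eqref{eq:Delta}, for each fixed $\ell$ we have w.h.p.\
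$\|\Psi_\ell\|\le C\sqrt n$ on $|z|\le r$, where $C$ does not depend on $\ell$ because $r\sqrt c<1$. The
Proposition, the Schwarz lemma and~\eqref{eq:lower} then give, w.h.p.,
\[
\sup_{\lambda\in\Gamma}\frac{\|R_\ell(1/\lambda)\|}{|F(1/\lambda)|}\le\Lambda\,\theta^\ell\sqrt n\,,
\]
for a random variable $\Lambda=O_P(1)$ that does not depend on $\ell$. Now integrate the identity
\[
(\lambda-B)^{-1}\chi_\phi=\frac1{\lambda-\mu}\left(\Psi_\ell(1/\lambda)+\frac{R_\ell(1/\lambda)}{F(1/\lambda)}\right)
\]
around $\Gamma$. The first term has residue $g^{(\ell)}_\phi$, so
$\|\xi_\phi-g^{(\ell)}_\phi\|\le\Lambda\theta^\ell\sqrt n$. This proves~\eqref{eq:aligned}, and together
with~\eqref{eq:Delta} it proves~\eqref{eq:gram}. Applied to a basis of $E_\mu$,
equation~\eqref{eq:gram} shows that $\phi\mapsto\xi_\phi$ is w.h.p.\ injective. It is then onto, since
$\dim\cV_\mu=\dim E_\mu$ by (a).

Finally we show that the eigenvalues are real, a fact also recorded in~\cite{dm}. Let $J$ be the
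matrix that reverses each edge, so that $B^TJ=JB$. For $\phi,\phi'\in E_\mu$,
equation~\eqref{eq:local} gives
\[
\frac1n\,g^{(\ell)*}_\phi Jg^{(\ell)}_{\phi'}=\frac{\mu^{-2\ell}}n\,\chi_\phi^*JB^{2\ell}\chi_{\phi'}
\to\mu^{-2\ell}\,\Exp\,\overline{\Sigma_0}\,\Sigma'_{2\ell+1}=\mu\,(\phi,\phi')\,.
\]
By~\eqref{eq:aligned}, the Hermitian form $\xi^*J\xi'$ is therefore w.h.p.\ definite on $\cV_\mu$. Since
$B$ is self-adjoint for this form, it is diagonalizable on $\cV_\mu$ with real eigenvalues. This
completes part (b).

\section{Labeling the Vertices}

Let $\phi\in E_\mu$ be real, and let $h_v$ and $h^{(\ell)}_v$ be the incoming sums of $\xi_\phi$ and
$g^{(\ell)}_\phi$. By Cauchy--Schwarz,
\[
\sum_v|h_v-h_v^{(\ell)}|\le\sqrt{2m}\,\|\xi_\phi-g^{(\ell)}_\phi\|\,.
\]
On the tree, $h^{(\ell)}_o=(d_o-1)Z_\ell$ for $\ell\ge1$, because each vertex of $T_\ell$ is reached from all
but one of the edges entering $o$. This converges in $L^1$ to $H_\phi=(d_o-1)Z$. So~\eqref{eq:local}
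and~\eqref{eq:aligned} give, for every Lipschitz function $f$,
\begin{equation}
\label{eq:empirical}
\frac1{N_a}\sum_{v\in V_a}f(h_v)\to\Exp[f(H_\phi)\mid\sigma_o=a]\,.
\end{equation}
The convergence is uniform over bounded sets of $\phi$, since by~\eqref{eq:gram} both sides are w.h.p.\
Lipschitz in $\phi$ with a bounded constant. Given $\sigma_o=a$ and $d_o$, the children of the root have
independent labels with law $M_{ab}/c$, so $Z$ has conditional mean $d_o\phi_a/c$. Since
$\Exp\,d_o(d_o-1)=c^2$,
\begin{equation}
\label{eq:mean}
\Exp[H_\phi\mid\sigma_o=a]=c\,\phi_a\,.
\end{equation}

\emph{Any number of groups.} For part (c) we use randomized rounding, as in~\cite{robust}. We have
$\xi=\xi_\phi$ for a real $\phi$, and~\eqref{eq:gram} shows that $|\phi|$ tends to a constant $\rho>0$. As
$\mu\ne c$, the vector $\phi$ is orthogonal to the constants, so $\phi_a-\phi_b\ge|\phi|$ for some $a,b$.
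Let $f_L$ be truncation to $[-L,L]$. Given $G$, the events $v\in U$ are independent, with probabilities
$1/2+f_L(h_v)/(2L)$. The variables $H_\phi$ with $|\phi|\le2\rho$ are uniformly integrable, so we can
choose $L$ such that truncation changes each mean in~\eqref{eq:mean} by at most $c\rho/4$.
By~\eqref{eq:empirical} and the law of large numbers, part (c) holds with $\delta=c\rho/(5L)$.

If $\mu$ is simple, a single deterministic threshold also works for one of the vectors $\pm\xi$, which
is the form given in~\cite{blm}. Indeed $\phi$ then converges up to sign, and by~\eqref{eq:mean} two of
the limiting distribution functions differ at a common point of continuity.

\emph{Two groups and the sign rule.} For part (d) we may rescale the eigenvector so that
$\xi=\xi_\phi$ with $\phi_\pm=\pm1$. By~\eqref{eq:empirical}, the empirical law of $\sigma_vh_v$ converges to
the law of $H=(d_o-1)\sigma_oZ$. We show that the overlap tends to $|\Exp\sgn H|$, and then that
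$\Exp\sgn H>0$.

The only issue in the first claim is the atom of $H$ at zero. The variable $\sigma_oZ$ has mean $1$ and
second moment greater than $1$, so it is not constant. Given the first $\ell$ generations, $\mu^\ell Z$ is
a sum of $|T_\ell|$ independent copies of it, with fixed signs. By the Kolmogorov--Rogozin
inequality~\cite{rogozin}, a signed sum of $k$ independent copies of a nonconstant variable has no
atom of mass larger than $C/\sqrt k$. On the event that $T$ is infinite, $|T_\ell|\to\infty$ almost
surely. Hence, up to a null set, $H=0$ only if $d_o=1$ or $T$ is finite.

In the graph, $h_v$ is exactly zero if $d_v=1$ or if the component of $v$ is a tree. This is because
an eigenvector with nonzero eigenvalue vanishes on every edge from which all non-backtracking walks
die out. So by~\eqref{eq:local} the fraction of vertices with $h_v=0$ is asymptotically at least
$\Pr[H=0]$. By weak convergence, the fractions with $\sigma_vh_v>0$ and $\sigma_vh_v<0$ are asymptotically
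at least $\Pr[H>0]$ and $\Pr[H<0]$. The three fractions sum to one, so all three converge. This proves
the first claim.

For the second we may assume $\mu>0$, since flipping the labels in odd generations interchanges $\cin$
and $\cout$ and preserves $H$. We use the percolation description of the labels~\cite{ekps}. Take a
Poisson$(c)$ tree and declare each edge open with probability $\mu/c$. A child copies its parent's
label across an open edge, and otherwise draws a uniform label. Write $\sigma_oZ=W+W'$, where $W$ is the
contribution of the open cluster of the root. That cluster is a Poisson$(\mu)$ branching process with
$\mu>1$, and $W\ge0$ is the $L^2$ limit of its normalized generation sizes, so $\Exp W=1$.

Flipping all labels outside the cluster preserves the law, fixes $d_o$ and $W$, and negates $W'$.
Hence
\[
\Exp\sgn H=\tfrac12\,\Exp\big[\sgn(W+W')+\sgn(W-W')\,;\,d_o\ge2\big]\ge\Pr\big[d_o\ge2,\ |W'|<W\big]\,,
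\]
because the sum of the two signs is never negative. Condition on the root having exactly $k$ children,
all joined to it by open edges. This event has positive probability, and on it $\mu\,(W,W')$ is a sum of
$k$ independent copies of $(W,W')$, which has mean $(1,0)$. For large $k$ the law of large numbers gives
$|W'|<W$ with probability at least $1/2$. So $\Exp\sgn H>0$, and the theorem is proved.

\section{Conclusion}

The radius $\sqrt c$ can be read off from the quadratic form $\cQ$. Its terms of first order in $z$ and
$w$ involve only anticommuting sums, so their exponential is a polynomial and cannot diverge. The
terms that can diverge are at least quadratic, and a Gaussian bound controls them as long as
$c|z|^2<1$. This replaces the centering, the tangle-free decomposition and the path counting of the
earlier proofs. Analyticity then reduces the eigenvalues and eigenvectors to statistics of fixed
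radius, which replaces the couplings at logarithmic depth and the perturbation theory.

The argument uses compactness, so unlike the trace method it gives no rates of convergence. We have
treated the stochastic block model only, and not the extension to prescribed degree distributions
sketched in~\cite{redemption}. That the radius $\sqrt c$ cannot be lowered is a separate result, due to
McKenzie~\cite{mckenzie}.

\end{document}
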